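\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\hgt}{ht}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Inexact Fixed-Point Iterations for Min-Max Problems:\\ Acceleration without Error Accumulation, and a Phase Transition}
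\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study constrained min-max problems and nonexpansive fixed-point equations in which every oracle answer may be corrupted by an arbitrary vector of norm at most $\delta$. In the known guarantees for accelerated methods these errors accumulate: after $N$ calls from initial distance $D$, the best bound on the residual is of order $D/N+\delta\log N$. We show that accumulation can be avoided altogether. A deterministic method that knows neither $D$ nor $\delta$ attains $O(D/N+\delta)$, which is optimal. The method covers constrained, $L$-smooth, $\rho$-cohypomonotone problems for every $\rho<\frac1L$. We then show that the complexity has a phase transition in the ratio $\theta=\delta/\varepsilon$ of oracle error to target accuracy. For small $\theta$, fixed-point problems need $\Theta(D/\varepsilon)$ calls, as with an exact oracle. For general $\theta<1$ they need $(D/\varepsilon)^{\Theta(1/\sqrt{1-\theta})}$ calls, and the lower bound holds for all randomized algorithms.
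\end{abstract}

\section{Introduction}
Our subject is the inclusion
\begin{equation}\label{eq:incl}
\text{find } x^\star\in\R^d \text{ with } 0\in F(x^\star)+G(x^\star),
\end{equation}
in which $G$ is maximally monotone and the $L$-Lipschitz map $F$ can be evaluated only approximately. With $F=(\nabla_uf,-\nabla_vf)$ and $G$ the normal cone of a closed convex set $U\times V$, it describes the stationary points of $\min_{u\in U}\max_{v\in V}f(u,v)$. Following \citet{akw}, we allow $f$ to be nonconvex-nonconcave and ask only that $F+G$ be \emph{$\rho$-cohypomonotone} for some $0\le\rho<\frac1L$:
\begin{equation}\label{eq:cohypo}
\ip{u-u'}{z-z'}\ge-\rho\|u-u'\|^2\qquad\text{for all }(z,u),(z',u')\in\gra(F+G).
\end{equation}
The fixed-point equation $x=T(x)$ of a nonexpansive map is the case $F=\id-T$, $G=0$, $L=2$, $\rho=0$.

Write $D=\|x_0-x^\star\|$. With exact evaluations, Halpern iteration reduces $\|x-T(x)\|$ to $O(D/N)$ in $N$ steps, and this is optimal \citep{lieder,park}. If each evaluation may be wrong by $\delta$, no method can guarantee a residual below $\delta$, which we call the \emph{error floor}. The best conceivable guarantee is therefore $O(D/N+\delta)$. Every earlier bound we know of with the optimal first term multiplies $\delta$ by an unbounded function of $N$. We ask whether this accumulation of errors is a necessary price of acceleration.

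\textbf{Motivation. } In many min-max algorithms the map $T$ involves a resolvent computed by an inner solver, and the total cost depends on how inaccurate that solver may be. \citet{akw} relaxed the tolerance at step $k$ of Halpern iteration from about $k^{-3}$ to about $k^{-3/2}$. This lowered their stochastic complexity from $\widetilde O(\varepsilon^{-7})$ to $\widetilde O(\varepsilon^{-4})$, and they pointed to a tradeoff between the constant in the rate and the admissible inexactness. More recently, \citet{yang} and \citet{lee} obtained the rate $O(1/N)$ with an error term of order $\delta\log N$; see Table~\ref{tab:1}. In other applications, such as finite differences of noisy function values or a biased simulator, $\delta$ cannot be reduced at all. One then wants to know which accuracies can be reached, and at what cost.

\textbf{Inexact oracles. } A \emph{call} is one inexact evaluation of $F$ (Assumption~\ref{as:2}) and at most one exact resolvent of $G$. For fixed-point problems it is one inexact evaluation of $T$. We count calls only.

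\begin{table}[t]
\centering
\begin{tabular}{l|l|c}
\hline
Reference & Method & Admissible error\\
\hline
\citet{diak} & Halpern & $\widetilde O(N^{-3})$\\[1mm]
\citet{akw}, \citet{liang} & Halpern & $\widetilde O(N^{-3/2})$\\[1mm]
\citet{yang}, \citet{lee} & inertial KM, dual Halpern & $O(1/(N\log N))$\\[1mm]
Corollary~\ref{cor:fp} & Algorithm~\ref{alg:outer} & $O(1/N)$, which is necessary\\
\hline
\end{tabular}
\caption{\small Oracle error under which $N$ calls still give a fixed-point residual $O(1/N)$. KM stands for Krasnosel'ski\u{\i}--Mann. The first two rows are as reported by \citet{akw}.}
\label{tab:1}
\end{table}

\textbf{Contributions. } In Section~\ref{sec:main} we give a method that finds $x$ with
\[
\dist(0,(F+G)(x))=O(LD/N+\delta)
\]
in $N$ calls, for every fixed $\rho L<1$. Hence the minimax fixed-point residual is $\Theta(D/N+\delta)$, and a nonincreasing sequence of tolerances permits the optimal rate if and only if it is $O(1/k)$.

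In Section~\ref{sec:floor} we show that a gap between $\delta$ and the target $\varepsilon$ is essential. Every $\varepsilon>\delta$ can be reached with polynomially many calls, but the optimal exponent has order $(1-\delta/\varepsilon)^{-1/2}$. Thus oracle errors cost only a constant factor up to a critical value of $\delta/\varepsilon$, and they cost an arbitrarily large power of $D/\varepsilon$ as this ratio approaches one. To our knowledge, no superlinear lower bound was known in this model for $\varepsilon>\delta$.

\subsection{Preliminaries}
\paragraph{Notation. } Norms are Euclidean unless marked otherwise. The resolvent of $A$ is $J_A=(\id+A)^{-1}$. We use standard properties of monotone operators from \citet{bc}. The letter $C$ denotes constants that depend only on $\rho L$ and may change from line to line. Throughout,
\[
\eta=\tfrac12\left(\rho+\tfrac1L\right),\qquad \tau=\eta-\rho,\qquad\text{so that}\quad \eta L<1,\quad \eta\le C\tau,\quad 1/\tau\le CL .
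\]

\begin{assumption}\label{as:1}
$F$ is $L$-Lipschitz, $G$ is maximally monotone, \eqref{eq:cohypo} holds with $0\le\rho<\frac1L$, and \eqref{eq:incl} has a solution $x^\star$.
\end{assumption}
\begin{assumption}\label{as:2}
A call at $x$ returns a vector $\widetilde F(x)$ with $\|\widetilde F(x)-F(x)\|\le\delta$. The error may depend on all earlier calls.
\end{assumption}

As in \citet{bmw}, cohypomonotonicity becomes monotonicity after a change of variables. Let $M$ be the operator with graph $\{(z+\rho u,u):(z,u)\in\gra(F+G)\}$, and let $M_t=(\id-J_{tM})/t$ for $t>0$.

\begin{fact}\label{fact:M}
Let Assumption~\ref{as:1} hold.
\begin{enumerate}[(i)]
\item For $0<\eta'\le\eta$, $J_{\eta'(F+G)}(a)$ is the fixed point of the $\eta L$-contraction $z\mapsto J_{\eta'G}(a-\eta'F(z))$.
\item $M$ is maximally monotone. The map $M_\tau=(\id-J_{\eta(F+G)})/\eta$ is monotone and $\frac1\tau$-Lipschitz, and $M_\tau(x^\star)=0$.
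\item If $s\ge0$ and $g=M_{\tau+s}(x)$, then $g=M_\tau(x-sg)$.
\end{enumerate}
\end{fact}
\begin{proof}
Item (i) rearranges the definition of the resolvent. Monotonicity of $M$ is \eqref{eq:cohypo}. The operators $\id+\tau M$ and $\id+\eta(F+G)$ have the same range, which is $\R^d$ by (i), so $M$ is maximal by Minty's theorem. In particular $M_\tau$ is $\tau$-cocoercive. The other claims hold because $g=M_t(x)$ is equivalent to $g\in M(x-tg)$.
\end{proof}

For fixed-point problems we define the \emph{minimax residual}
\[
\cE(N,D,\delta)=\sup_{d}\ \inf_{\text{algorithm}}\ \sup_{T,\ \text{oracle}}\ \mathbb E\|x^{\out}-T(x^{\out})\| .
\]
The infimum is over all randomized algorithms that make $N$ calls. The inner supremum is over nonexpansive $T\colon\R^d\to\R^d$ with a fixed point within distance $D$ of $x_0=0$, and over oracles with error at most $\delta$.

\section{Algorithm and Analysis away from the Error Floor}\label{sec:main}

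\begin{algorithm}[h]
\caption{Inexact proximal iteration on a weighted tree}\label{alg:outer}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0$, depth $H\ge1$, the tree of Section~\ref{sec:ideas}, a matrix $X$ as in Lemma~\ref{lem:X}
\FOR{$i=1,\dots,n$}
\STATE $x_i=x_0-\tau\sum_{j<i}X_{ij}\widetilde g_j$
\STATE $\widetilde g_i=\texttt{Inner}(x_i,t_i)$, where $t_i=\tau(1+X_{ii})$
\ENDFOR
\STATE $\hat x=x_{\hat\imath}$, where $\hat\imath$ minimizes $\|\widetilde g_i\|$ over the leaves of depth $H$
\STATE \textbf{Output:} $x^{\out}=J_{\eta G}(\hat x-\eta\widetilde F(\hat x))$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{$\texttt{Inner}(x,t)$, an estimate of $M_t(x)$ for $t\ge\tau$}\label{alg:inner}
\begin{algorithmic}
\STATE \textbf{Set:} $s_0=x$, $\eta'=\rho+\frac{\tau t}{t+\tau}$, $K=\lceil112\,t/\tau\rceil$, and the least $m\ge1$ with $12(1+2\rho/\tau)(\eta L)^{m-1}\le1$
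\FOR{$k=0,\dots,K-1$}
\STATE $a=(ts_k+\tau x)/(t+\tau)$ and $z^0=s_k+\rho(s_k-x)/t$
\STATE $z^{j+1}=J_{\eta'G}(a-\eta'\widetilde F(z^j))$ for $j=0,\dots,m-1$
\STATE $\widetilde u=(a-z^m)/\eta'-\widetilde F(z^{m-1})+\widetilde F(z^m)$, reusing the answer $\widetilde F(z^{m-1})$
\STATE $s_{k+1}=s_k-\tau\big(\widetilde u+(z^m+\rho\widetilde u-x)/t\big)$
\ENDFOR
\STATE \textbf{Output:} $(x-s_K)/t$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Construction and Analysis Ideas}\label{sec:ideas}
The construction has four steps.
\begin{enumerate}[(I)]
\item A proximal step of any size $t\ge\tau$ can be simulated with $O(t/\tau)$ calls. The resulting estimate of $M_t(x)$ has error $O(\delta)$, apart from a small relative error.
\item One step with $t\approx N\tau$ leads to a point with small residual, but locates that point only within distance $t\delta$. Refining it with geometrically decreasing step sizes admits a new error at each of $\log N$ scales. To avoid this sum, all scales must share their errors.
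\item We therefore index the proximal steps by the leaves of a tree, with one level per scale and a probability weight on each leaf. We add up the monotonicity inequalities within every subtree. A distance formula for triangular matrices then supplies coefficients for which the weighted mean square residual is controlled by the weighted mean square error, whatever the depth.
\item Step (III) needs more children per node than the ratio of consecutive scales, so the full tree would cost $N^{1+c}$ calls. However, it permits very uneven weights. We replace each light subtree by one long step. This makes the cost linear and leaves half of the weight at the finest scale.
\end{enumerate}

\textbf{The tree. } Let $q=400$. The root has depth $0$ and weight $1$. A node $v$ of depth $h$ and weight $w(v)$ is a leaf if $h=H$ or $w(v)<q^{-h}/4$. Otherwise it has children labelled $j=10q,10q-1,\dots,11$ from left to right, and child $j$ has weight $p_jw(v)$, where
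\begin{equation}\label{eq:p}
p_j=\frac q{q-1}\cdot\frac{10}{j(j-1)},\qquad\sum_jp_j=1 .
\end{equation}
Number the leaves $1,\dots,n$ from left to right. Leaf $i$ has weight $w_i$ and depth $h_i$.

Equip $\R^n$ with the inner product $\ip fg_w=\sum_iw_if_ig_i$, and write $\|\cdot\|_w$ for its norm and operator norm. Let $E_h$ replace a vector by its weighted mean on each node of depth $h$, leaving shallower leaves unchanged. These are nested orthogonal projections with $E_H=\id$. With $E_{-1}=0$, define the positive definite operator
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_{h=0}^H\lambda_h(E_h-E_{h-1})=\lambda_0\id+\sum_{h=0}^{H-1}(\lambda_{h+1}-\lambda_h)(\id-E_h),\qquad\lambda_h=q^{h-H}.
\end{equation}
Matrices also act on $(\R^d)^n$, with the same operator norms.

\textbf{Discussion. } Several ingredients are borrowed. Geometric scales come from recursive regularization \citep{allenzhu,chenluo}. Weights proportional to $1/(j(j-1))$ appear in the analysis of dual Halpern iteration \citep{ykr,yl}. The operator $\Lambda$ is a multiplier in the spirit of \citet{zf}, and Arveson's distance formula is an established tool of control design \citep{ff}. The inner loop is a hybrid extragradient-proximal method \citep{ss}, a framework that \citet{pmc} used for weak Minty problems with $\rho<\frac1L$. The new ingredients are the uneven tree, its pruning, and the depth-independent estimate in Lemma~\ref{lem:cut}.

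\subsection{Analysis}
\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. For every $N\ge1$ there is a deterministic method, depending only on $N$, $L$ and $\rho$, that makes at most $N$ calls and satisfies
\[
\dist\big(0,(F+G)(x^{\out})\big)\le C\left(\frac{L\|x_0-x^\star\|}N+\delta\right),
\]
where $C$ depends only on $\rho L$. Once $N$ exceeds a constant, the method is Algorithm~\ref{alg:outer}.
\end{theorem}

\begin{corollary}\label{cor:fp}
There is an absolute constant $C_0$ such that, for all $N\ge1$ and $0<\delta\le D$,
\[
\max\left\{\frac D{e(N+1)},\ \delta\right\}\le\cE(N,D,\delta)\le C_0\left(\frac DN+\delta\right).
\]
\end{corollary}
The upper bound is Theorem~\ref{th:main} with $F=\id-T$. The lower bound uses standard examples and is proved in Appendix~\ref{app:embed}.

\begin{remark}
Suppose call $k$ has error at most $\delta_k$, with $\delta_k$ nonincreasing. Run the method from $x_0$ with $N=1,2,4,\dots$. After $k$ calls, the latest output has residual $O(D/k+\delta_{\lceil k/4\rceil})$. Conversely, the worst-case residual after $k$ calls is at least $\min\{\delta_k,D\}$. So the rate $O(1/k)$ is attainable exactly when $\delta_k=O(1/k)$. The upper bound applies to the inexact resolvents of \citet{akw}, through the nonexpansive map $T=\id-\tau M_\tau$.
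\end{remark}
\begin{remark}
Theorem~\ref{th:main} is a statement about oracle complexity, and its constants are very large. The method stores all the $\widetilde g_j$. The matrix $X$ depends only on $H$ and can be computed in advance from a semidefinite feasibility problem.
\end{remark}

\textbf{Outline of the analysis. } We treat the outer loop with arbitrary errors, then the inner loop, and then combine the two. The lemmas are proved in Appendix~\ref{app:main}.

\subsubsection{Outer-Loop Complexity}
The first lemma shows that pruning has the two effects claimed in step (IV).
\begin{lemma}\label{lem:tree}
We have $\sum_i1/\lambda_{h_i}\le40q^{H+1}$. The leaves of depth $H$ have total weight at least $\frac12$.
\end{lemma}
The second provides the coefficients. Triangularity ensures that each step uses only earlier answers.
\begin{lemma}\label{lem:X}
There is a lower triangular $X\in\R^{n\times n}$ with $\|\id-\Lambda X\|_w\le1-10^{-4}$. Every such matrix satisfies $0<X_{ii}\le4/\lambda_{h_i}$ for all $i$.
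\end{lemma}
The third shows that the errors enter through an average, with a constant independent of $H$.
\begin{lemma}\label{lem:outer}
Let Assumption~\ref{as:1} hold. In Algorithm~\ref{alg:outer}, put $g_i=M_{t_i}(x_i)$ and $e_i=\widetilde g_i-g_i$. Then
\[
\|g\|_w\le10^4\left(\frac{\|x_0-x^\star\|}{\tau q^H}+7\|e\|_w\right).
\]
\end{lemma}

\subsubsection{Inner-Loop Complexity}
\begin{lemma}\label{lem:inner}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold and let $t\ge\tau$. Algorithm~\ref{alg:inner} makes at most $Ct/\tau$ calls and returns $\widetilde g$ with $\|\widetilde g-M_t(x)\|\le10^{-6}\|M_t(x)\|+C\delta$.
\end{lemma}

\subsubsection{Total Complexity}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{lem:X} gives $\tau\le t_i\le5\tau/\lambda_{h_i}$. By Lemmas~\ref{lem:tree} and~\ref{lem:inner}, Algorithm~\ref{alg:outer} makes at most $C_1q^H$ calls, where $C_1$ depends only on $\rho L$. Let $H\ge1$ be the largest integer with $C_1q^H\le N$. If there is none, skip the loop and take $\hat x=x_0$. We claim that
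\begin{equation}\label{eq:claim}
\|M_\tau(\hat x)\|\le C(LD/N+\delta).
\end{equation}
If the loop is skipped, this follows from $\|M_\tau(x_0)\|\le D/\tau$ and $N<C_1q$.

Otherwise, Lemma~\ref{lem:inner} gives $\|e\|_w\le10^{-6}\|g\|_w+C\delta$, so Lemma~\ref{lem:outer} yields $\|g\|_w\le C(LD/N+\delta)$. By Lemma~\ref{lem:tree}, some leaf $i$ of depth $H$ has $\|g_i\|\le\sqrt2\|g\|_w$. Since $\|\widetilde g_{\hat\imath}\|\le\|\widetilde g_i\|$, Lemma~\ref{lem:inner} gives $\|g_{\hat\imath}\|\le2\|g\|_w+C\delta$. Fact~\ref{fact:M} and $X_{\hat\imath\hat\imath}\le4$ give $\|M_\tau(\hat x)\|\le5\|g_{\hat\imath}\|$, which proves \eqref{eq:claim}.

Let $\bar z=J_{\eta(F+G)}(\hat x)$. Fact~\ref{fact:M} gives $\|x^{\out}-\bar z\|\le\|\hat x-\bar z\|+\eta\delta$, so $\|x^{\out}-\hat x\|\le2\eta\|M_\tau(\hat x)\|+\eta\delta$. The vector $(\hat x-x^{\out})/\eta-\widetilde F(\hat x)+F(x^{\out})$ belongs to $(F+G)(x^{\out})$, and its norm is at most $4\|M_\tau(\hat x)\|+3\delta$.
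\end{proof}

\section{Algorithm and Lower Bound near the Error Floor}\label{sec:floor}
We now consider fixed-point problems in which $\varepsilon$ may be only slightly larger than $\delta$. By scaling, the complexity depends only on $\kappa=D/\varepsilon$ and $\theta=\delta/\varepsilon$. Define
\[
\mathsf N(\kappa,\theta)=\min\{N\ge1:\ \cE(N,\kappa,\theta)\le1\}.
\]

\subsection{Construction and Analysis Ideas}
\begin{enumerate}[(i)]
\item For the upper bound, we average past operator values with slowly decaying weights. A heavier tail amplifies the errors less and converges more slowly.
\item For the lower bound, the oracle reveals an increasing sequence of subspaces $V_k$, one per call. It uses its error to hide the part of the answer outside $V_{k+1}$. We need a map whose residual at every point of $V_k$ has a substantial visible part, that is, a part inside $V_{k+1}$.
\item The map does not know $k$, so it searches for it. A skew-symmetric block makes a $2^\nu$-way comparison while hiding only $O(\nu)$. The block has a small visible residual only if its input indicates the correct outcome.
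\item We stack such blocks at geometrically decreasing scales. An algorithm can mislead a comparison by accepting a visible residual there. The search backtracks, so this price must be paid at a constant fraction of the levels. The squared residual then exceeds the squared hidden part by a factor $1+\Omega(\nu^{-2})$, for $\kappa^{\Omega(\nu)}$ calls.
\end{enumerate}

\subsection{Analysis}
\begin{theorem}\label{th:phase}
There are absolute constants $\theta_0,c>0$ such that the following hold.
\begin{enumerate}[(i)]
\item If $0<\theta\le\theta_0$, then $\mathsf N(\kappa,\theta)=\Theta(\kappa)$ as $\kappa\to\infty$.
\item For every $\theta\in(0,1)$,
\[
\frac c{\sqrt{1-\theta}}\le\liminf_{\kappa\to\infty}\frac{\log\mathsf N(\kappa,\theta)}{\log\kappa}\le\limsup_{\kappa\to\infty}\frac{\log\mathsf N(\kappa,\theta)}{\log\kappa}\le\frac5{\sqrt{1-\theta}} .
\]
\item If $1<\theta\le\kappa$, then $\mathsf N(\kappa,\theta)=\infty$.
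\end{enumerate}
\end{theorem}
Since $\mathsf N$ is nondecreasing in $\theta$, there is a critical ratio $\theta_c$, strictly between $0$ and $1$, such that $O(\kappa)$ calls suffice for $\theta<\theta_c$ and do not suffice for $\theta>\theta_c$. The theorem rests on three lemmas, proved in Appendix~\ref{app:floor}.

\textbf{Upper bound. } Let $\kappa\ge1$ and $\theta\in(0,1)$. Set $\alpha=\frac13\sqrt{1-\theta}$, $\mu=\frac{1-\theta}{8\kappa}$ and $r=1-\mu^{1/\alpha}$. Define $a_j\ge0$ by $\sum_{j\ge1}a_j\zeta^j=1-(1-r\zeta)^\alpha$, and iterate
\begin{equation}\label{eq:frac}
x_k=x_0+\sum_{j=1}^ka_j\left(\frac{x_{k-j}+\widetilde T(x_{k-j})}2-x_0\right).
\end{equation}
Each iterate is queried once.
\begin{lemma}\label{lem:frac}
If $N\ge4\mu^{-2-1/\alpha}$ and $x^{\out}$ is drawn uniformly from $x_0,\dots,x_{N-1}$, then $\mathbb E\|x^{\out}-T(x^{\out})\|\le\varepsilon$.
\end{lemma}

\textbf{Lower bound. } The next lemma gives the hard instance, and the one after it turns such an instance into a bound for all algorithms.
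\begin{lemma}\label{lem:hard}
Let $\nu\ge2$ and $H\ge1$ be integers. There are a Euclidean space $V$, subspaces $V_0\subseteq V_1\subseteq\cdots$ and a strict contraction $T_0\colon V\to V$, whose fixed point has norm at most $10\nu^4103^{4H}$, such that for all $k\le(2^\nu-1)^H$ and $x\in V_k$,
\[
\dist(T_0(x),V_{k+1})\le1\qquad\text{and}\qquad\|x-T_0(x)\|\ge1+10^{-6}\nu^{-2}.
\]
\end{lemma}
\begin{lemma}\label{lem:embed}
Let $T_0$ be a strict contraction on a Euclidean space $V$ whose fixed point has norm at most $D$, and let $V_0\subseteq\dots\subseteq V_N$ be subspaces. Suppose that $\dist(T_0(x),V_{k+1})\le\delta_0$ for $x\in V_k$, $k<N$, and that $\|x-T_0(x)\|\ge\varepsilon_0$ on $V_N$. Then $\cE(N,D,\delta)\ge\varepsilon_0$ for every $\delta>\delta_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:phase}]
Items (i) and (iii) follow from Corollary~\ref{cor:fp}, with $\theta_0=1/(2C_0)$. Lemma~\ref{lem:frac} bounds the upper limit by $2+3/\sqrt{1-\theta}$.

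Suppose that $\nu\ge2$ satisfies $\nu<10^{-3}\sqrt{\theta/(1-\theta)}$. We can then choose $\varepsilon$ with $1/\theta<\varepsilon<1+10^{-6}\nu^{-2}$. Apply Lemmas~\ref{lem:hard} and~\ref{lem:embed} with $\delta=\theta\varepsilon>1$ and $D=\kappa\varepsilon$. They give
\[
\mathsf N(\kappa,\theta)>(2^\nu-1)^H\qquad\text{whenever }\kappa\ge10\nu^4103^{4H}.
\]
Hence the lower limit is at least $\log(2^\nu-1)/(4\log103)\ge(\nu-1)/27$. Take the largest admissible $\nu$. If there is none, then $\theta$ is bounded away from $1$, and it suffices that the lower limit is at least $1$, which holds by Corollary~\ref{cor:fp}.
\end{proof}

\section{Conclusions}
Acceleration of fixed-point and min-max methods does not require errors to accumulate, provided the target accuracy exceeds the oracle error by a constant factor. For fixed-point problems, some factor larger than one is necessary. We have not determined $\theta_c$ or the exact exponent above it, and our numerical bounds on $\theta_c$ are far apart. Two further questions remain open here. One is whether a method with a short recursion and moderate constants attains Theorem~\ref{th:main}. The other is whether the superlinear lower bound persists when $F$ is required to be the saddle operator of a function.

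\appendix
\section{Proofs for Section~\ref{sec:main}}\label{app:main}
\subsection{Preliminary Results}
Let $c_j$ be the sum of the $p_i$ over the children to the left of child $j$. Telescoping \eqref{eq:p} gives
\[
\gamma_j:=c_j+\frac{1-c_j}q=\frac{10}j .
\]
Hence $9p_j/\gamma_j^2=\frac q{q-1}\cdot\frac{9j}{10(j-1)}\le\frac{400}{399}\cdot\frac{99}{100}<1$. Since $\ln400<6$, we obtain
\begin{equation}\label{eq:pfacts}
\sqrt{p_j}\le\frac{\gamma_j}3\le\frac13,\qquad\sum_j\sqrt{p_j}\le\frac{10}3\ln q\le\sqrt q,\qquad p_j\ge\frac1{10q^2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
The parent of leaf $i$ has weight at least $q^{1-h_i}/4$ and at most $10q^2w_i$. Thus $1/\lambda_{h_i}=q^{H-h_i}\le40q^{H+1}w_i$, and we sum over $i$.

Give a node $v$ of depth $h$ the value $(w(v)q^{-h})^{1/2}$. By \eqref{eq:pfacts}, the values of the children of a node sum to at most its own value. So the values of the leaves sum to at most $1$. A leaf of depth $h<H$ has weight below $q^{-h}/4$, so its weight is at most half of its value.
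\end{proof}

Let $\cF_k\subseteq\R^n$ consist of the vectors supported on $\{k,\dots,n\}$, and let $P_k$ be the orthogonal projection onto $\cF_k$. A matrix is lower triangular exactly when it maps each $\cF_k$ into itself. The following estimate says that, for $z\in\cF_k$, the part of $\Lambda z$ before $k$ is controlled by the rest.

\begin{lemma}\label{lem:cut}
If $z\in\cF_k$ and $u=\Lambda z$, then
\[
\|u-P_ku\|_w\le60\|P_ku\|_w\qquad\text{and}\qquad\lambda_{h_k}\sqrt{w_k}\,|z_k|\le2\|P_ku\|_w .
\]
\end{lemma}
\begin{proof}
Let $v_0,\dots,v_\ell$ be the path from the root to leaf $k$, and put $W_h=w(v_h)$. Let $\bar z_h,\bar u_h$ be the weighted means of $z,u$ on $v_h$, and put $b_h=\lambda_h\bar z_h-\bar u_h$. For $h<\ell$, let $\sigma_h$ be the $w$-norm of $u$ restricted to the children of $v_h$ to the right of $v_{h+1}$. Let $\sigma_\ell=\sqrt{w_k}|u_k|$, so that $\sum_h\sigma_h^2=\|P_ku\|_w^2$.

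By \eqref{eq:Lambda}, we have $b_0=0$ and $(E_{h+1}-E_h)u=\lambda_{h+1}(E_{h+1}-E_h)z$. Fix $h<\ell$. Evaluating this identity on $v_{h+1}$ gives
\begin{equation}\label{eq:b}
b_{h+1}=\lambda_{h+1}\bar z_h-\bar u_h=qb_h+(q-1)\bar u_h .
\end{equation}
On a child of $v_h$ to the left of $v_{h+1}$, the vector $z$ vanishes. So $u$ is constant there, with value $\bar u_h-\lambda_{h+1}\bar z_h=-b_{h+1}$. Let $p,c,\gamma$ be the numbers $p_j,c_j,\gamma_j$ of the child $v_{h+1}$. Averaging $u$ over $v_h$, and applying Cauchy--Schwarz on the children to the right, gives
\begin{equation}\label{eq:psi}
\bar u_h=-c\,b_{h+1}+\psi_h,\qquad\text{where}\quad\sqrt{W_h}|\psi_h|\le\sqrt p\,\sqrt{W_{h+1}}|\bar u_{h+1}|+\sigma_h .
\end{equation}
Solving \eqref{eq:b} and \eqref{eq:psi}, with $q\gamma=1+c(q-1)$, we find
\[
b_{h+1}=\frac{qb_h+(q-1)\psi_h}{q\gamma},\qquad\bar u_h=\frac{\psi_h-cqb_h}{q\gamma}.
\]
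Put $Y_h=\sqrt{W_h}(|b_h|+|\psi_h|)$. Since $\gamma\ge\max\{c,1/q,3\sqrt p\}$,
\begin{equation}\label{eq:Y}
\sqrt{W_{h+1}}|b_{h+1}|\le\frac{Y_h}3,\qquad\sqrt{W_h}|\bar u_h|\le Y_h,\qquad\sqrt{cW_h}\,|b_{h+1}|\le\sqrt q\,Y_h .
\end{equation}
Set $Y_\ell=\sigma_\ell$ and $Y_{-1}=Y_{\ell+1}=0$. The first two bounds in \eqref{eq:Y}, together with \eqref{eq:psi}, give
\[
Y_h\le\tfrac13Y_{h-1}+\tfrac13Y_{h+1}+\sigma_h\qquad(0\le h\le\ell).
\]
Therefore $\|Y\|_2\le3\|\sigma\|_2=3\|P_ku\|_w$. The third bound in \eqref{eq:Y} gives $\|u-P_ku\|_w\le\sqrt q\|Y\|_2$, which is the first claim. The second follows from $\lambda_\ell\sqrt{w_k}|z_k|=\sqrt{W_\ell}|b_\ell+\bar u_\ell|\le Y_{\ell-1}/3+\sigma_\ell$.
\end{proof}

\subsection{Complexity of the Outer Loop}
We use the finite-dimensional case of the distance formula of \citet{arveson}: for every matrix $Z$,
\begin{equation}\label{eq:arveson}
\min\{\|Z-Y\|_w:\ Y\text{ lower triangular}\}=\max_k\|(\id-P_k)ZP_k\|_w .
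\end{equation}
The real case follows from the complex case by taking real parts.

\begin{proof}[Proof of Lemma~\ref{lem:X}]
Let $f\in\cF_k$. Since $\Lambda$ is positive definite, some $z\in\cF_k$ satisfies $P_k\Lambda z=f$. With $s=1/3601$, Lemma~\ref{lem:cut} gives
\[
\|f-s\Lambda z\|_w^2\le\big((1-s)^2+3600s^2\big)\|f\|_w^2=(1-s)\|f\|_w^2 .
\]
Hence the $w$-distance from $f$ to $\Lambda\cF_k$ is at most $(1-10^{-4})\|f\|_w$.

By Gram--Schmidt, there is a $w$-orthogonal map $O$ with $O\cF_k=\Lambda\cF_k$ for all $k$. The distance above equals $\|(\id-P_k)O^{-1}f\|_w$. By \eqref{eq:arveson}, some lower triangular $Y$ has $\|O^{-1}-Y\|_w\le1-10^{-4}$. Then $X=\Lambda^{-1}OY$ preserves every $\cF_k$, and $\id-\Lambda X=O(O^{-1}-Y)$ has the required norm.

Now let $X$ be any such matrix. As maps on $\cF_k$, we have $P_k\Lambda X=(P_k\Lambda)X$. The left side is within distance less than $1$ of the identity, so its determinant is positive. The determinant of $P_k\Lambda$ on $\cF_k$ is positive too. Thus $\prod_{i\ge k}X_{ii}>0$ for every $k$, and so all $X_{kk}$ are positive. Finally, let $z\in\cF_k$ be the $k$th column of $X$. Since $\|\Lambda X\|_w\le2$, we have $\|\Lambda z\|_w\le2\sqrt{w_k}$, and Lemma~\ref{lem:cut} gives $\lambda_{h_k}X_{kk}\le4$.
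\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
Put $y_i=x_i-\tau X_{ii}g_i$, so that $g_i=M_\tau(y_i)$ by Fact~\ref{fact:M}. We regard $x_0$ and $x^\star$ as constant vectors in $(\R^d)^n$. Monotonicity gives $\ip g{y-x^\star}_w\ge0$ and
\[
\ip g{(\id-E_h)y}_w=\sum_{v\text{ of depth }h}\frac1{2w(v)}\sum_{i,j\text{ leaves of }v}w_iw_j\ip{g_i-g_j}{y_i-y_j}\ge0 .
\]
By \eqref{eq:Lambda}, $\ip g{\Lambda(y-x^\star)}_w\ge0$. Let $X^{\mathrm d}$ be the diagonal part of $X$. The update rule reads $y=x_0-\tau Xg-\tau(X-X^{\mathrm d})e$, and $\Lambda$ multiplies constants by $\lambda_0=q^{-H}$. Hence
\[
10^{-4}\|g\|_w^2\le\ip g{\Lambda Xg}_w\le\left(\frac{\|x_0-x^\star\|}{\tau q^H}+\big(2+\|\Lambda X^{\mathrm d}\|_w\big)\|e\|_w\right)\|g\|_w .
\]
It remains to show that $\|\Lambda X^{\mathrm d}\|_w=\|X^{\mathrm d}\Lambda\|_w\le5$. For $f\in\R^n$ put $f^h=(E_h-E_{h-1})f$. Since $f^h_i=0$ for $h>h_i$, Lemma~\ref{lem:X} and Cauchy--Schwarz give
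\[
|(X^{\mathrm d}\Lambda f)_i|^2\le\Big(4\sum_{h\le h_i}q^{h-h_i}|f^h_i|\Big)^2\le17\sum_h|f_i^h|^2 .
\]
We sum with the weights $w_i$ and use $\sum_h\|f^h\|_w^2=\|f\|_w^2$.
\end{proof}

\subsection{Complexity of the Inner Loop}
\begin{proof}[Proof of Lemma~\ref{lem:inner}]
The number of calls is $K(m+1)\le Ct/\tau$. The operator $A=M+(\id-x)/t$ is $\frac1t$-strongly monotone, and its zero is $y^\star=x-tM_t(x)$. Fix an iteration, write $s=s_k$, and put
\[
u=\frac{a-z^m}{\eta'}-\widetilde F(z^{m-1})+F(z^m),\qquad y=z^m+\rho u,\qquad v=u+\frac{y-x}t .
\]
Then $u\in(F+G)(z^m)$, so $v\in A(y)$. Also $\|u-\widetilde u\|\le\delta$, so $\|s_{k+1}-(s-\tau v)\|\le\eta\delta$. Direct substitution shows that
\[
\xi:=y+\tau v-s=\left(1+\frac\tau t\right)(z^m+\eta'u-a)=\left(1+\frac\tau t\right)\eta'\big(F(z^m)-\widetilde F(z^{m-1})\big).
\]
Hence $\|\xi\|\le2\|z^m-z^{m-1}\|+2\eta\delta$.

The exact counterparts are $\bar z=J_{\eta'(F+G)}(a)$, $\bar u=(a-\bar z)/\eta'$ and $\bar y=\bar z+\rho\bar u$. The same substitution gives $\bar u=(s-\bar y)/\tau-(\bar y-x)/t$. It follows that $\bar y=J_{\tau A}(s)$ and
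\[
\bar z-z^0=\left(1+\frac\rho\tau+\frac\rho t\right)(\bar y-s).
\]
Fact~\ref{fact:M}(i) gives $\|z^j-\bar z\|\le(\eta L)^j\|z^0-\bar z\|+C\tau\delta$. By the choice of $m$, we get $\|\xi\|\le\frac13\|\bar y-s\|+C\tau\delta$. Since $y=J_{\tau A}(s+\xi)$, we also have $\|y-\bar y\|\le\|\xi\|$. Therefore $\|\xi\|\le\frac12\|y-s\|+C\tau\delta$, and
\begin{align*}
\|s-\tau v-y^\star\|^2&=\|s-y^\star\|^2-2\tau\ip v{y-y^\star}-\|y-s\|^2+\|\xi\|^2\\
&\le\|s-y^\star\|^2-\frac{2\tau}t\|y-y^\star\|^2-\frac12\|y-s\|^2+C\tau^2\delta^2\\
&\le\left(1-\frac\tau{4t}\right)\|s-y^\star\|^2+C\tau^2\delta^2 .
\end{align*}
Thus $\|s_{k+1}-y^\star\|\le(1-\frac\tau{8t})\|s_k-y^\star\|+C\tau\delta$. After $K$ iterations, $\|s_K-y^\star\|\le e^{-14}t\|M_t(x)\|+Ct\delta$. We divide by $t$ and use $e^{-14}<10^{-6}$.
\end{proof}

\section{Proofs for Section~\ref{sec:floor}}\label{app:floor}
Auxiliary notation in this appendix is local to each subsection.

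\subsection{The Upper Bound}
\begin{proof}[Proof of Lemma~\ref{lem:frac}]
To each $x$ associate $y=(x+T(x))/2$ and $g=(x-T(x))/2$. Nonexpansiveness means that any two such pairs satisfy $\ip{g-g'}{y-y'}\ge0$. Iteration \eqref{eq:frac} uses $y_k+e_k$ in place of $y_k$, where $\|e_k\|\le\delta/2$. For the analysis, continue it forever with $e_k=0$ for $k\ge N$. We have $\sum_ja_j=1-\mu$ and $\sum_{j>k}a_j\le r^{k+1}$.

By the contraction principle there is $\bar x$, with pair $(\bar y,\bar g)$, such that $\bar x=\mu x_0+(1-\mu)\bar y$. Then $\bar g=\mu(x_0-\bar y)$. Comparison with the pair $(x^\star,0)$ gives $\ip{x_0-\bar y}{\bar y-x^\star}\ge0$, so $\|x_0-\bar y\|\le D$.

For $k\ge0$ put $\hat x_k=x_k-\bar x$, $\hat y_k=y_k-\bar y$, $\hat g_k=g_k-\bar g$ and $f_k=(\sum_{j>k}a_j)(x_0-\bar y)$. Extend these sequences and $e$ by zero to $k<0$, and let $W$ denote convolution with $(a_j)$. Then
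\[
\hat y+\hat g=\hat x=W(\hat y+e)+f,\qquad\|e\|\le\tfrac12\delta\sqrt N,\qquad\|f\|\le D\mu^{-1/(2\alpha)},
\]
with norms in $\ell^2(\mathbb Z;\R^d)$. Since $\|\hat y_k\|\le\|\hat x_k\|$ and $\|W\|\le1-\mu$, every initial segment of $\hat x$ has norm at most $(\|e\|+\|f\|)/\mu$. So all the sequences are square summable.

Split $\id-W=\Lambda+Q$ into its symmetric and skew parts. Monotonicity gives
\[
\ip{\hat g}{\Lambda\hat y}=\mu\ip{\hat g}{\hat y}+\frac12\sum_{j\ge1}a_j\sum_k\ip{\hat g_k-\hat g_{k-j}}{\hat y_k-\hat y_{k-j}}\ge0 .
\]
The Fourier symbol $(1-re^{i\omega})^\alpha$ of $\id-W$ has argument at most $\pi\alpha/2$ in absolute value, and $\tan(\pi\alpha/2)\le2\alpha$. Hence $\|Q\hat y\|\le2\alpha\|\Lambda\hat y\|$. By Cauchy--Schwarz,
\[
\|e\|+\|f\|\ge\|\hat g+\Lambda\hat y+Q\hat y\|\ge\sqrt{\|\hat g\|^2+\|\Lambda\hat y\|^2}-2\alpha\|\Lambda\hat y\|\ge\sqrt{1-4\alpha^2}\,\|\hat g\|\ge\frac{1+\theta}2\|\hat g\| .
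\]
Using the choices of $N$ and $\mu$, we conclude that
\[
\mathbb E\|x^{\out}-T(x^{\out})\|\le2\|\bar g\|+\frac{2\|\hat g\|}{\sqrt N}\le4\mu D+\frac{2\delta}{1+\theta}=\left(\frac{1-\theta}2+\frac{2\theta}{1+\theta}\right)\varepsilon\le\varepsilon .\qedhere
\]
\end{proof}

\subsection{The Hard Instance}
\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Put $\beta=2^\nu-1$.

\emph{Step 1: the comparison block.} Let $\mathcal D$ be the family of dyadic subintervals of $\{0,\dots,\beta\}$ of lengths $1,2,\dots,2^{\nu-1}$. Write $u(I)=\sum_{i\in I}u_i$. Let $E$ be $\R^{\beta+1}$ with the Euclidean norm
\begin{equation}\label{eq:E}
\|u\|^2=\frac13\Big(\sum_iu_i^2+\Big(\sum_iu_i\Big)^2+\frac1\nu\sum_{I\in\mathcal D}u(I)^2\Big).
\end{equation}
The standard basis vectors $z_0,\dots,z_\beta$ have norm $1$, and $\frac13\le\ip{z_i}{z_j}\le\frac23$ for $i\ne j$. Define $b\in E$ and a skew map $S$ by
\[
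\ip bu=\sum_iu_i,\qquad\ip{Sz_i}{z_j}=\operatorname{sign}(i-j)\big(1-\ip{z_i}{z_j}\big).
\]
Then $\|b\|\le\sqrt3$. Each pair $(i,j)$ with $i\ne j$ lies in exactly one set $I\times I'$, where $I\in\mathcal D$ and $I'$ is its sibling. On each such set, $\ip{Sz_i}{z_j}$ is constant. Hence $|\ip{Su}{u'}|\le\frac23\sum_I|u(I)u'(I')|\le2\nu\|u\|\|u'\|$, that is, $\|S\|\le2\nu$. Since $\ip{z_i+Sz_i-b}{z_j}=0$ for $j\le i$,
\begin{equation}\label{eq:gal}
\ip{u+Su-\chi b}{u-\chi z_i}=\|u-\chi z_i\|^2\qquad\text{for }u\in\operatorname{span}(z_0,\dots,z_i),\ \chi\in\R .
\end{equation}

\emph{Step 2: the search.} Assign a position and a height to each word $v$ over $\{0,\dots,\beta\}$. The empty word has position $0$ and height $H$, and
\[
\pos(vi)=\pos(v)+i\beta^{\hgt(v)},\qquad\hgt(vi)=\begin{cases}\hgt(v)+1&\text{if }i=\beta,\\ \max\{\hgt(v)-1,0\}&\text{if }i<\beta.\end{cases}
\]
Fix $k\le\beta^H$. If $\pos(v)\le k$, let $i^*(v)$ be the largest $i$ with $\pos(vi)\le k$. Call $v$ \emph{tight} if $\hgt(v)=0$ and $i^*(v)<\beta$. In that case the letter $i^*(v)+1$ leads to position $k+1$. Call a step $v\to vi$ \emph{good} if $v$ is not tight and $i=i^*(v)$, and \emph{bad} otherwise. We claim:
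\begin{equation}\label{eq:bad}
\text{every word of length $2H$ and position at most $k$ contains at least $H/2$ bad steps.}
\end{equation}
Let $\ell(v)$ be the least $\ell\ge0$ with $k-\pos(v)<\beta^{\ell+1}$, and put $\Phi=\max\{\hgt,2\ell-\hgt\}\ge0$. Initially $\Phi=H$. Along the word $\ell$ never increases, so each step raises $\Phi$ by at most $1$.

A good step lowers $\Phi$ by at least $1$. Indeed, if $\hgt<\ell$, then $i^*=\beta$ and the height rises to at most $\ell$. If $\hgt\ge\ell$, then $i^*<\beta$, so $\hgt\ge1$, and the new values satisfy $\ell'\le\hgt'=\hgt-1$. Thus good steps outnumber bad steps by at most $H$, which proves \eqref{eq:bad}.

\emph{Step 3: the operator.} Take one copy $E_v$ of $E$ for each word of length less than $2H$, and form their orthogonal sum. Layer $j$ is the sum of the $E_v$ with $|v|=j$, and $S$ acts on it blockwise. Let $V_k$ be spanned by the vectors $z_i\in E_v$ with $\pos(vi)\le k$, and let $P_k$ be the orthogonal projection onto $V_k$.

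For a point $x$ with layers $x^j$, put $u^j=x^j/t_j$, where $t_j=128\nu^4103^{2(2H-j)}$. Let $u_v\in E_v$ denote the blocks of the $u^j$. Define amplitudes by $\chi_\emptyset=1$ and
\[
\chi_{vi}=\chi_v\frac{|\omega_i|}{\|\omega\|_2},\qquad\omega=\big(\chi_v/4,(u_v)_1,\dots,(u_v)_\beta\big),
\]
with $\chi_{vi}=0$ if $\omega=0$. Since $\sum_i\chi_{vi}^2=\chi_v^2$, the number $\chi_v^2$ is the probability that a certain random word of length $2H$ begins with $v$. Put $\psi^j=(\chi_vb)_{|v|=j}$, so that $\|\psi^j\|\le\sqrt3$. Let $\Pi$ project each layer onto its ball of radius $3$, and define $A$ layer by layer:
\[
A^j(x)=u^j+S\Pi u^j+2\nu^2(u^j-\Pi u^j)-\psi^j .
\]
Because $\Pi u^j$ is a multiple of $u^j$ by a factor in $(0,1]$,
\begin{equation}\label{eq:coer}
\ip{A^j(x)}{u^j}\ge\|u^j\|^2-\sqrt3\|u^j\| .
\end{equation}

\emph{Step 4: monotonicity.} Let $\Delta$ denote differences between two points, and put $\Sigma=\sum_jt_j\|\Delta u^j\|^2$. Write $n^j=u^j-\Pi u^j$. Firm nonexpansiveness of $\Pi$ gives $\ip{\Delta n^j}{\Delta u^j}\ge\|\Delta n^j\|^2$. Skewness gives $\ip{S\Delta\Pi u^j}{\Delta u^j}=\ip{S\Delta\Pi u^j}{\Delta n^j}\ge-2\nu\|\Delta u^j\|\|\Delta n^j\|$. Hence
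\begin{equation}\label{eq:layer}
\ip{\Delta(A^j+\psi^j)}{\Delta u^j}\ge\tfrac12\|\Delta u^j\|^2,\qquad\|\Delta(A^j+\psi^j)\|\le(1+2\nu+2\nu^2)\|\Delta u^j\| .
\end{equation}

For the amplitudes we use $\|\omega\|_2\ge\chi_v/4$ and $\|\Delta(\omega/\|\omega\|_2)\|_2\le2\|\Delta\omega\|_2/\|\omega\|_2$. Together with \eqref{eq:E}, they give
\[
\|(\Delta\chi_{vi})_i\|_2\le|\Delta\chi_v|+8\|\Delta\omega\|_2\le3|\Delta\chi_v|+14\|\Delta u_v\| .
\]
This bound is immediate if either amplitude is zero. Induction over the layers yields $\|\Delta\psi^j\|\le25\sum_{i<j}3^{j-1-i}\|\Delta u^i\|$. Since $\sum_{l\ge1}25\cdot3^{l-1}103^{-l}=\frac14$, Young's convolution inequality gives $\sum_jt_j\|\Delta\psi^j\|^2\le\Sigma/16$. Combining this with \eqref{eq:layer}, $t_j\ge128\nu^4$ and $\frac54+2\nu+2\nu^2\le4\nu^2$, we obtain
\begin{equation}\label{eq:coco}
\ip{\Delta A}{\Delta x}\ge\frac\Sigma4,\qquad\|\Delta A\|^2\le\frac\Sigma8,\qquad\Sigma\ge\frac{\|\Delta x\|^2}{t_0}.
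\end{equation}

\emph{Step 5: hidden and visible parts.} Let $k\le\beta^H$ and $x\in V_k$. We show that
\begin{equation}\label{eq:hv}
\|(\id-P_{k+1})A(x)\|^2\le r^2:=98\nu^2H,\qquad\|P_{k+1}A(x)\|^2\ge\sigma^2:=\frac H{1600}.
\end{equation}
In each layer, only $S\Pi u^j-\psi^j$ can lie outside $V_k$, and its norm is at most $6\nu+\sqrt3\le7\nu$. This proves the first bound.

For the second, note that $\chi_v>0$ implies $\pos(v)\le k$. Indeed, the letter $0$ preserves the position, and a letter $i\ge1$ has positive amplitude only if $(u_v)_i\ne0$. So \eqref{eq:bad} applies to the random word. Put $\sigma_j=\|P_{k+1}A^j(x)\|$. We claim that
\begin{equation}\label{eq:prob}
\Pr(\text{the step from layer }j\text{ is bad})\le400\sigma_j^2+\tfrac18 .
\end{equation}
If $\|u^j\|>3$, then \eqref{eq:coer} gives $\sigma_j\ge1$, and \eqref{eq:prob} holds. Otherwise $\sigma_j^2=\sum_{|v|=j}\sigma_v^2$, where $\sigma_v=\|P_{k+1}(u_v+Su_v-\chi_vb)\|$. Words with $\sigma_v\ge\chi_v/20$ have total probability at most $400\sigma_j^2$.

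Consider a word with $\sigma_v<\chi_v/20$, and write $i^*=i^*(v)$. We have $u_v\in\operatorname{span}(z_0,\dots,z_{i^*})$. If $v$ were tight, \eqref{eq:gal} and \eqref{eq:E} would give $\sigma_v\ge\|u_v-\chi_vz_{i^*+1}\|\ge\chi_v/\sqrt3$. So $v$ is not tight. If $i^*=0$, the next letter is $0$ with probability one. If $i^*\ge1$, then \eqref{eq:gal} gives $\|u_v-\chi_vz_{i^*}\|\le\chi_v/20$. By \eqref{eq:E}, the next letter then differs from $i^*$ with conditional probability at most
\[
\frac{1/16+3/400}{(1-\sqrt3/20)^2}<\frac18 .
\]
This proves \eqref{eq:prob}. Summing over the $2H$ layers gives $H/2\le400\sum_j\sigma_j^2+H/4$, which is the second bound in \eqref{eq:hv}.

\emph{Step 6: using the whole error budget.} Add one coordinate $\xi$, orthogonal to every $V_k$, and define
\[
T_1(x,\xi)=\big(x-A(x),\ \varphi(x)\big),\qquad\varphi(x)=\Big(3r^2+\sigma^2-\min\{\|A(x)\|^2,\ r^2+\sigma^2\}\Big)^{1/2}.
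\]
Since $\sigma\le r$, $\varphi$ is a $1$-Lipschitz function of $\|A(x)\|$. By \eqref{eq:coco},
\[
\|\Delta T_1\|^2\le\|\Delta x\|^2-2\ip{\Delta A}{\Delta x}+2\|\Delta A\|^2\le\Big(1-\frac1{4t_0}\Big)\|\Delta x\|^2 ,
\]
so $T_1$ is a strict contraction. At its fixed point $A(x)=0$, and \eqref{eq:coer} gives $\|u^j\|\le\sqrt3$. The fixed point therefore has norm at most $2t_0+2r$.

For $x\in V_k$, the squared residual at $(x,0)$ is $\|A(x)\|^2+\varphi(x)^2\ge3r^2+\sigma^2$. Let $a=\|(\id-P_{k+1})A(x)\|$. By \eqref{eq:hv}, the minimum in $\varphi$ is at least $a^2+\sigma^2$. Hence $\dist(T_1(x,0),V_{k+1})^2=a^2+\varphi(x)^2\le3r^2$.

Finally, put $T_0(\cdot)=T_1(\sqrt3r\,\cdot)/(\sqrt3r)$. The stated bounds follow from $\sqrt3r\ge34$ and $\sigma^2/(3r^2)=1/(470400\nu^2)$.
\end{proof}

\subsection{Lower Bounds for Arbitrary Algorithms}\label{app:embed}
\begin{proof}[Proof of Lemma~\ref{lem:embed}]
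We use a random rotation, as in \citet{cdhs}. Since $T_0$ is a strict contraction, it maps some ball of radius $R$ about the origin into itself. Let $\Pi$ project $\R^d$ onto the ball of the same radius, and let $U\colon V\to\R^d$ be a uniformly random linear isometry. The map $T(x)=UT_0(U^\top\Pi x)$ is nonexpansive and has a fixed point of norm at most $D$.

Fix an algorithm, with queries $\xi_0,\dots,\xi_{N-1}$ and output $\xi_N$. Put $y_k=U^\top\Pi\xi_k$, and let $P_k$ project onto $V_k$. Consider first an ideal run in which query $k$ is answered by $UP_{k+1}T_0(P_ky_k)$. In this run, $\xi_k$ depends only on the random seed and on $UP_k$. Given these, $U$ restricted to $V_k^\perp$ is a uniformly random isometry into $(UV_k)^\perp$. Hence
\[
\mathbb E\|y_k-P_ky_k\|^2\le R^2\dim V/d .
\]
Fix $0<\gamma<\min\{1,\delta-\delta_0\}$. For large $d$, with probability at least $1-\gamma$, we have $\|y_k-P_ky_k\|\le\gamma$ for all $k\le N$. On this event every ideal answer is within $\delta_0+\gamma<\delta$ of $T(\xi_k)$.

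The actual oracle gives the ideal answer whenever it is within $\delta$ of $T(\xi_k)$, and the exact answer otherwise. It is always valid, and on the event above the two runs coincide. Since $\|T(\xi_N)\|\le R$, on that event
\[
\|\xi_N-T(\xi_N)\|\ge\|\Pi\xi_N-T(\xi_N)\|\ge\|y_N-T_0(y_N)\|\ge\varepsilon_0-2\gamma .
\]
So for some fixed $U$, the expected residual is at least $(1-\gamma)(\varepsilon_0-2\gamma)$. Let $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Corollary~\ref{cor:fp}]
On $\R$, the constant maps $T\equiv\delta$ and $T\equiv-\delta$ both admit the oracle that always returns $0$. Their residuals at any point average at least $\delta$, so $\cE\ge\delta$.

Next, let $\R^{N+1}$ have orthonormal basis $f_0,\dots,f_N$. Put $r=N/(N+1)$, $V_k=\operatorname{span}(f_0,\dots,f_{k-1})$ and $T_0(x)=f_0+r\sum_{j<N}x_jf_{j+1}$. Then $T_0(V_k)\subseteq V_{k+1}$, and the fixed point $(r^j)_j$ has norm at most $\sqrt{N+1}$. The vector $a=(r^{-j})_j$ has norm at most $e\sqrt{N+1}$, and $\ip{x-T_0(x)}a=-1$ for $x\in V_N$. We rescale by $D/\sqrt{N+1}$ and apply Lemma~\ref{lem:embed} with $\delta_0=0$.
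\end{proof}

\section{Additional Remarks on Related Work}
The closest upper bounds are those of \citet{yang} and \citet{lee}. The former also allow random noise, and their bias term is $\frac{\log N}N\sum_k\|e_k\|$ up to a constant. The latter works in general normed spaces and has the error term $4\sum_k\|e_k\|/(N-k+2)$. Both methods are far simpler than Algorithm~\ref{alg:outer} and control the last iterate, whereas we select the output using the observed residuals. \citet{lyang} prove sharpness of an inexactness condition for a particular Halpern-accelerated method. \citet{bcp} give rates for inexact KM iteration without acceleration.

\citet{dgn} proved that accelerated methods for convex minimization must accumulate errors. Their oracle perturbs the inequalities of convexity and smoothness, and they measure function values, so there is no conflict with Theorem~\ref{th:main}. Errors proportional to $\|F(x)\|$ form another model, studied for min-max problems by \citet{vasin}.

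The ideas behind Section~\ref{sec:floor} have several precedents. The weights in \eqref{eq:frac} are a damped form of those that define fractional powers of $\id-T$ for linear $T$; see \citet{dungey}. The dyadic decomposition in Step~1 is the classical one behind the logarithmic norm of triangular truncation \citep{kp}. The backtracking in Step~2 follows the idea of noisy binary search \citep{frpu}.

\end{document}
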